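\documentclass[11pt]{article}

\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xcolor}
\usepackage[breaklinks=true]{hyperref}
\hypersetup{colorlinks,linkcolor={blue!50!black},citecolor={blue!50!black}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\newcommand{\remp}{R_{\rm emp}}
\newcommand{\rpop}{R_{\rm pop}}
\newcommand{\gstab}{G_{\rm stab}}
\newcommand{\gsamp}{G_{\rm samp}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\sign}{{\rm sign}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\proofpart}[1]{\par\medskip\noindent\textbf{#1}\par\nopagebreak}
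\title{\textbf{The Possible Distributions of the Generalization Error\\ of Uniformly Stable Algorithms}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\citet{liu2020} proved their lower bound for uniformly stable algorithms by designing a majority vote whose population risk is constant and whose generalization error has an explicit distribution. We ask which distributions can be produced by any stable algorithm. For $\gamma$-stable algorithms with $n$ samples and loss in $[0,L]$, where $L\le\gamma\sqrt n$, we give a complete answer. Up to universal constant factors in $\gamma$ and $L$, a law on $[-L,L]$ is the law of a generalization error if and only if each of its two tail functions satisfies $q(t+\gamma)\le\frac12 q(t)^{1+1/n}$ for all $t\ge0$. Every such law is realized exactly, at every sample size. For arbitrary $L$, the same condition characterizes the error that remains after the i.i.d.\ sampling term is subtracted. Necessity follows from a conditional tail bound: given that the error exceeds a threshold $t\ge0$, however unlikely this is, the excess has an exponential tail at scale $\gamma+\min\{L/\sqrt n,L^2/(nt)\}$. This strictly strengthens the recent logarithm-free generalization bound for stable algorithms.
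\end{abstract}

\section{Introduction}

The generalization error of a learning algorithm is a random variable, and a generalization bound describes one feature of its distribution, such as a moment or a quantile. The stability method \citep{rogers1978,devroye1979,bousquet2002} obtains such bounds from the insensitivity of the algorithm to any single training example. For uniform stability, the worst case of each moment and each quantile is now known up to constants. In this paper we study the distribution as a whole.

The setting is the usual one. A training set $S=(z_1,\dots,z_n)$ consists of i.i.d.\ examples $z_i=(x_i,y_i)$ from a distribution $P$ on $\Xcal\times\Ycal$, and a deterministic algorithm $\Acal$ turns it into a predictor $\Acal_S:\Xcal\to\Ycal$. Given a loss $\ell:\Ycal\times\Ycal\to[0,L]$, we abbreviate $\ell_S(z)=\ell(\Acal_S(x),y)$ for $z=(x,y)$, and we assume that this function is jointly measurable. The generalization error is
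\begin{equation}
G=\rpop(\Acal_S)-\remp(\Acal_S)=\E_{z\sim P}[\ell_S(z)]-\frac1n\sum_{i=1}^n\ell_S(z_i).
\end{equation}
The algorithm is \emph{$\gamma$-stable} if $|\ell_S(z)-\ell_{\tilde S}(z)|\le\gamma$ for all $z$ whenever $S$ and $\tilde S$ differ in one example. Throughout, $\gamma,L>0$. Using the averaged loss $\bar\ell(z)=\E_S[\ell_S(z)]$, we split $G$ into a \emph{sampling error} and a \emph{stability error}, in the terminology of \citet{nguyen2026b}:
\begin{equation}
\gsamp=\E_{z\sim P}[\bar\ell(z)]-\frac1n\sum_{i=1}^n\bar\ell(z_i),\qquad \gstab=G-\gsamp .
\end{equation}
The first is an average of i.i.d.\ variables. The second carries the effect of fitting the data.

\citet{liu2020} showed that $G$ can be of order $\gamma+L/\sqrt n$ with constant probability. Their algorithm is a coordinatewise majority vote. Its population risk does not depend on $S$, and when no coordinate is sampled twice its error is an affine function of a binomial count. So their example prescribes, almost exactly, the law of $G$. This suggests an inverse problem: \emph{which laws can be prescribed?} For instance, can a stable algorithm have error at most $\gamma$ except on a very rare event, on most of which the error exceeds $1000\gamma$? No upper bound on moments or tail probabilities excludes this, since the event may be as rare as one likes.

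\begin{thm}[informal]\label{thm:informal}
Let $L\le\gamma\sqrt n$. Up to universal constant factors in $\gamma$ and $L$, a random variable $X\in[-L,L]$ is distributed as the generalization error of some $\gamma$-stable algorithm if and only if both $q(t)=\P(X>t)$ and $q(t)=\P(-X>t)$ satisfy
\begin{equation}\label{eq:informal}
q(t+\gamma)\le\tfrac12\,q(t)^{1+1/n}\qquad\text{for all }t\ge0 .
\end{equation}
For arbitrary $L$, the same statement holds for $\gstab$, with the range $L$ replaced by $\min\{L,n\gamma\}$.
\end{thm}

The range $L\le\gamma\sqrt n$ is the one in which stability determines the rate $\gamma+L/\sqrt n$. The exponent $1+1/n$ matters only for probabilities below $e^{-n}$. The main content of \eqref{eq:informal} is that the tail must halve over \emph{every} interval of length $\mathcal O(\gamma)$. In particular, the scenario above is impossible in this range: a rare large error is always accompanied by exponentially more frequent moderate ones. For all values of the parameters and all $t,a\ge0$ with $\P(G>t)>0$, we prove that
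\begin{equation}\label{eq:introcond}
\P(G>t+a\mid G>t)\le e^{3-a/\beta(t)},\qquad \beta(t):=2\gamma+\min\Big\{\frac{L}{\sqrt n},\frac{2L^2}{nt}\Big\},
\end{equation}
where $\beta(0)=2\gamma+L/\sqrt n$. Thus the rate $\gamma+L/\sqrt n$ also bounds the expected amount by which any threshold is exceeded, given that it is exceeded.

\subsection{Review of known bounds}

With probability $1-\delta$, the bound of \citet{bousquet2002} on $G$ is $\mathcal O((\gamma\sqrt n+L/\sqrt n)\sqrt{\log(1/\delta)})$. \citet{feldman2018} proved $\E[G^2]=\mathcal O(\gamma^2+L^2/n)$. \citet{feldman2019} and \citet{bousquet2020} then reduced the stability term of the high-probability bound to $\gamma\log n\log(1/\delta)$. The last factor $\log n$ was removed by \citet{nguyen2026a}, who obtained
\begin{equation}\label{eq:logfree}
G=\mathcal O\Big(\gamma\log\frac1\delta+\frac L{\sqrt n}\sqrt{\log\frac1\delta}\Big).
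\end{equation}
\citet{nguyen2026b} extended this to Hilbert spaces and to unequal sensitivities.

In the other direction, \citet{dewasurendra2026} and \citet{nguyen2026b} extended the lower bound of \citet{liu2020} to small $\delta$, showing that \eqref{eq:logfree}, truncated at $L$, is optimal. These results identify the upper envelope of the possible tails and give examples that reach it. They do not say which tails below the envelope occur. Inequality \eqref{eq:introcond} implies \eqref{eq:logfree} (Remark~\ref{rem:uncond}), and it rules out laws with arbitrarily light tails that \eqref{eq:logfree} allows. We know of no earlier conditional bound at this scale, and of no earlier description of the possible laws.

\subsection{Other related works}

Our proof of \eqref{eq:introcond} uses an obstacle problem, also known as partial balayage or the divisible sandpile \citep{levine2009}. \citet{ouyang2026} used this device to prove a dimension-free weak-type bound for Riesz transforms, and \citet{chen2026} adapted it to Gaussian space. The closest work is that of \citet{nguyen2026b}, who brought such a decomposition to product spaces and to stability. They also use the fact that a mixed difference of a function vanishes unless one of four samples lies in its support. We rely on both ingredients. Their argument decomposes a dual test function and interpolates, which yields moment bounds. We take the error itself, minus a threshold, as the data of the obstacle problem. This keeps the probability of the level set in the estimate and needs no interpolation.

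Our construction keeps three features of the example of \citet{liu2020}: a majority vote, a constant population risk, and a gain of order $\gamma$ on the training points alone. Responding to a single extreme feature among many Rademacher features is an idea of \citet{dewasurendra2026}. What we add is a way to give every level of the error a prescribed probability.

Tail-halving conditions are familiar in analysis. They describe the space weak-$L^\infty$ of \citet{bennett1981}, the rearrangement-invariant hull of BMO. They also follow from Poincar\'e inequalities \citep{gromov1983}, but for $G$ that argument gives a step of order $\gamma\sqrt n+L/\sqrt n$.

\section{Preliminaries}

This section collects two analytic lemmas for the conditional bound and two counting lemmas that account for the exponent $1+1/n$.

We write $\|\cdot\|$ for the $L^2$ norm. Let $\E_i$ integrate out $z_i$, and put $D_i=I-\E_i$ and $\Ncal=\sum_iD_i$. The $D_i$ are commuting orthogonal projections, so
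\begin{equation}\label{eq:energy}
\Ecal(w):=\E[w\,\Ncal w]=\sum_i\|D_iw\|^2\le\sum_{i,j}\|D_iD_jw\|^2=\|\Ncal w\|^2 .
\end{equation}
The Efron--Stein inequality states that $\Var(w)\le\Ecal(w)$. Let $(z_1',\dots,z_n')$ be an independent copy of $S$. Let $S^i$ and $S^{ij}$ be obtained from $S$ by substituting the copies in the indicated positions, and for $i\ne j$ set
\[
\Delta_if=f(S)-f(S^i),\qquad \Delta_{ij}f=f(S)-f(S^i)-f(S^j)+f(S^{ij}).
\]
Exchanging examples with their copies gives
\begin{equation}\label{eq:parts}
\E[f\,D_ig]=\tfrac12\E[\Delta_if\,\Delta_ig],\qquad \E[f\,D_iD_jg]=\tfrac14\E[\Delta_{ij}f\,\Delta_{ij}g],
\end{equation}
whenever $f,g\in L^2$, or one of them is bounded and the other is integrable. In particular $\|\Delta_iw\|=\sqrt2\|D_iw\|$ and $\|\Delta_{ij}w\|=2\|D_iD_jw\|$. We say that a function has \emph{differences at most $c$} if changing one argument never changes its value by more than $c$.

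\begin{lem}[obstacle problem]\label{lem:obstacle}
Let $f$ be a bounded function of $S$ with $\E[f]<0$. There are a function $w\ge0$ in $L^2$ and a function $\chi$ with values in $[0,1]$ such that, almost surely,
\[
\Ncal w=\chi f,\qquad\text{and}\qquad \chi=1\ \text{ on }\ \{w>0\}\cup\{f\ge0\}.
\]
\end{lem}
\begin{proof}
The functional $\Phi(w)=\frac12\Ecal(w)-\E[fw]$ is convex and continuous on $L^2$. On the closed convex cone $\{w\ge0\}$ it is coercive, because
\[
\Phi(w)\ge\tfrac12\Var(w)-\|f\|\sqrt{\Var(w)}+|\E f|\,\E[w].
\]
Hence it has a minimizer $w$ on this cone. Perturbing $w$ by nonnegative functions gives $\Ncal w\ge f$, and rescaling $w$ gives $\E[w(\Ncal w-f)]=0$. So $\Ncal w=f$ on $\{w>0\}$. On $\{w=0\}$ we have $f\le\Ncal w=-\sum_i\E_iw\le0$. Take $\chi=\Ncal w/f$ where $f\neq0$, and $\chi=1$ where $f=0$.
\end{proof}

The next lemma lets us treat $\gstab$ without using the bound $L$. It is a relative of the transportation--information inequalities of \citet{guillin2009}.

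\begin{lem}[multiplication by a centered function]\label{lem:mult}
Let $\phi$ and $v$ be functions of at most $n$ independent variables. If $\phi$ has mean zero and differences at most $c$, and $v\in L^2$, then
\[
\|\phi v\|^2\le nc^2\big(\|v\|^2+2\Ecal(v)\big).
\]
\end{lem}
\begin{proof}
Write $\phi=\sum_jd_j$ as the sum of its Doob martingale differences. Then $D_jd_j=d_j$ and $|\Delta_jd_j|\le c$, so \eqref{eq:parts} gives
\[
\|\phi v\|^2=\sum_j\E[d_j\,\phi v^2]\le\frac c2\sum_j\E|\Delta_j(\phi v^2)| .
\]
With primes denoting evaluation at $S^j$, we have $\Delta_j(\phi v^2)=(\phi v+\phi'v')(v-v')+(\phi-\phi')vv'$. Therefore $\E|\Delta_j(\phi v^2)|\le2\sqrt2\,\|\phi v\|\,\|D_jv\|+c\|v\|^2$. Summing over $j$,
\[
\|\phi v\|^2\le c\,\|\phi v\|\sqrt{2n\Ecal(v)}+\tfrac12nc^2\|v\|^2\le\tfrac12\|\phi v\|^2+nc^2\Ecal(v)+\tfrac12nc^2\|v\|^2 .
\]
Since $\phi$ is bounded, $\|\phi v\|$ is finite and we may rearrange.
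\end{proof}

\begin{lem}[expansion of level sets]\label{lem:lw}
If $X(S)$ has differences at most $c$, then $\P(X>t+c)\le\P(X>t)^{1+1/n}$ for all $t$.
\end{lem}
\begin{proof}
Let $A=\{X>t+c\}$ and $A_j=\{\E_j\mathbf 1_A>0\}$. The event $A_j$ does not depend on $z_j$, contains $A$ up to a null set, and is contained in $\{X>t\}$. If $n=1$, it follows that $\P(A)=0$ or $\P(X>t)=1$. If $n\ge2$, the Loomis--Whitney inequality for product measures \citep{finner1992} states that $\P(\bigcap_jA_j)\le\prod_j\P(A_j)^{1/(n-1)}$ for events with this dependence. Thus $\P(A)\le\P(X>t)^{n/(n-1)}$.
\end{proof}

Binomial tails nearly attain Lemma~\ref{lem:lw}, and our construction will exploit this. Let $B(s,\varepsilon)=\P({\rm Bin}(n,\varepsilon)\ge s)$.

\begin{lem}[consecutive binomial tails]\label{lem:bin}
For $\varepsilon\in[0,\frac12]$ and every integer $s$ with $n/2\le s\le 4n/5-1$,
\[
B(s+1,\varepsilon)\ge\frac\varepsilon4B(s,\varepsilon)\ge\frac1{16}B(s,\varepsilon)^{1+2/n}.
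\]
\end{lem}
\begin{proof}
We may assume $\varepsilon>0$. The ratio of the point masses at $s$ and $s+1$ is $\frac{(s+1)(1-\varepsilon)}{(n-s)\varepsilon}\le\frac4\varepsilon-1$, which gives the first inequality. The second follows from $B(s,\varepsilon)\le\binom ns\varepsilon^s\le(4\varepsilon)^{n/2}$.
\end{proof}

\section{Main Results}

We first prove the conditional bound, with $\beta(t)$ as in \eqref{eq:introcond}. We then show that this bound, Lemma~\ref{lem:lw} and the range account for all restrictions on the law of the stability error.

\begin{thm}[conditional tail bound]\label{thm:cond}
For every $\gamma$-stable algorithm with loss in $[0,L]$, every $P$, and all $t,a\ge0$,
\begin{align}
\P(G>t+a)&\le e^{3-a/\beta(t)}\,\P(G>t),\label{eq:condG}\\
\P(\gstab>t+a)&\le e^{3-a/(6\gamma)}\,\P(\gstab>t).\label{eq:condG0}
\end{align}
The same inequalities hold for $-G$ and $-\gstab$.
\end{thm}

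\begin{proof}
The plan is to replace each error by a nearby centered variable $X$ and to show that $\E[X\,\Ncal w]$ is small whenever $w$ has small support. Lemma~\ref{lem:obstacle} supplies a $w$ for which $\Ncal w$ is a truncation of $X-\tau$. This gives a second moment bound localized to the tail of $X$, which we then integrate. Replacing $\ell$ by $L-\ell$ changes the signs of both errors, so we only consider upper tails. Write $\sigma=L/\sqrt n$.

\proofpart{Part 1: replace the errors by centered sums}

Let $g_i=-\ell_S(z_i)$ and $g_i^0=g_i-\E[g_i\mid z_i]$, and define the bounded, centered variables
\[
H=\frac1n\sum_iD_ig_i,\qquad H_0=\frac1n\sum_iD_ig_i^0 .
\]
By stability, $-\E_ig_i=\E_{z_i'}[\ell_{S^i}(z_i')]$ is within $\gamma$ of $\rpop(\Acal_S)$. Likewise $-\E[g_i\mid z_i]$ is within $\gamma$ of $\bar\ell(z_i)$, so $H-H_0=\frac1n\sum_i(\E[g_i\mid z_i]-\E g_i)$ is within $2\gamma$ of $\gsamp$. Hence
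\begin{equation}\label{eq:close}
|G-H|\le\gamma,\qquad|\gstab-H_0|\le3\gamma .
\end{equation}
We also have $|\Delta_ig_i|\le L$, and $|\Delta_{ij}g_i^0|=|\Delta_{ij}g_i|\le2\gamma$ for $j\ne i$.

\proofpart{Part 2: test against functions of small support}

Let $w\in L^2$ satisfy $\P(w\ne0)\le m$. We claim that
\begin{align}
\E[H\,\Ncal w]&\le\sqrt m\,\big(2\gamma\|\Ncal w\|+\sigma\sqrt{\Ecal(w)}\big),\label{eq:testH}\\
\E[H_0\,\Ncal w]&\le6\gamma\sqrt m\,\|\Ncal w\| .\label{eq:testH0}
\end{align}
Expand $\E[H\,\Ncal w]=\frac1n\sum_{i,j}\E[g_i\,D_iD_jw]$, and similarly for $H_0$. A union bound gives $\P(\Delta_iw\ne0)\le2m$ and $\P(\Delta_{ij}w\ne0)\le4m$. For $i\ne j$, \eqref{eq:parts} and Cauchy--Schwarz yield
\[
\E[g_i^0\,D_iD_jw]=\E[g_i\,D_iD_jw]\le\frac\gamma2\,\E|\Delta_{ij}w|\le2\gamma\sqrt m\,\|D_iD_jw\| .
\]
By \eqref{eq:energy}, the terms with $i\ne j$ contribute at most $2\gamma\sqrt m\|\Ncal w\|$ in both cases. For the diagonal terms of $H$ we have $\E[g_iD_iw]\le\frac L2\E|\Delta_iw|\le L\sqrt m\|D_iw\|$. Averaging over $i$ proves \eqref{eq:testH}.

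For the diagonal terms of $H_0$, condition on $(z_i,z_i')$. As a function of the other examples, $\Delta_ig_i^0$ has mean zero and differences at most $2\gamma$. Apply Lemma~\ref{lem:mult} with $v=\Delta_iw$ and integrate over $(z_i,z_i')$:
\[
\|\Delta_ig_i^0\,\Delta_iw\|^2\le4n\gamma^2\Big(2\|D_iw\|^2+4\sum_{j\ne i}\|D_iD_jw\|^2\Big)\le16n\gamma^2\sum_j\|D_iD_jw\|^2 .
\]
Since $\E[g_i^0D_iw]\le\frac12\sqrt{2m}\,\|\Delta_ig_i^0\,\Delta_iw\|$, the average of these terms over $i$ is at most $2\sqrt2\,\gamma\sqrt m\|\Ncal w\|$. This proves \eqref{eq:testH0}.

\proofpart{Part 3: localize the second moment}

Fix $t\ge0$, and let $(X,\beta)$ be either $(H,\beta(t))$ or $(H_0,6\gamma)$. We show that
\begin{equation}\label{eq:local}
\E[(X-s)_+^2]\le2\beta\,\E[(X-s)_+]\qquad\text{for all }s\ge t .
\end{equation}
Put $\tau=s+\beta>0$ and apply Lemma~\ref{lem:obstacle} to $f=X-\tau$. Let $m=\E[\chi]$ and $W=\sqrt{\E[\chi f^2]}$. Then $\P(w\ne0)\le m$ and $\|\Ncal w\|\le W$. Since $\Ncal w$ has mean zero,
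\[
W^2=\E[f\,\Ncal w]=\E[X\,\Ncal w].
\]
We claim that $W\le\beta\sqrt m$. For $X=H_0$ this is immediate from \eqref{eq:testH0}. For $X=H$ it follows from \eqref{eq:testH} and $\tau>t$ once we know that
\begin{equation}\label{eq:E}
\sqrt{\Ecal(w)}\le\min\{1,\sqrt2\sigma/\tau\}\,W .
\end{equation}
The first bound in \eqref{eq:E} comes from \eqref{eq:energy}. For the second, \eqref{eq:parts} shows that $\E[\min\{w,k\}^2\,\Ncal w]\ge0$ for every $k>0$, because $\min\{w,k\}^2$ is a nondecreasing function of $w$. As $\Ncal w=\chi f$ is bounded and equals $f$ on $\{w>0\}$, letting $k\to\infty$ gives $\E[w^2f]\ge0$. Therefore
\[
\tau\|w\|^2\le\E[Hw^2]=\frac1{2n}\sum_i\E[\Delta_ig_i\,\Delta_i(w^2)]\le\frac Ln\sum_i\|w\|\,\|\Delta_iw\|\le\sqrt2\,\sigma\|w\|\sqrt{\Ecal(w)} .
\]
It follows that $\Ecal(w)\le\|w\|\,W\le(\sqrt2\sigma/\tau)\sqrt{\Ecal(w)}\,W$, which completes the proof of \eqref{eq:E} and of the claim.

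The claim says that $\E[\chi(f^2-\beta^2)]\le0$. Moreover,
\[
(f+\beta)_+(f-\beta)\le\chi\,(f^2-\beta^2).
\]
Indeed, for $f\ge0$ we have $\chi=1$ and equality holds. For $-\beta\le f<0$ the left side is $f^2-\beta^2\le0$, and $\chi\le1$. For $f<-\beta$ the left side is zero and the right side is nonnegative. Since $f+\beta=X-s$, taking expectations gives \eqref{eq:local}.

\proofpart{Part 4: integrate}

Let $\Psi(s)=\E[(X-s)_+^2]$. For $s\ge t$, \eqref{eq:local} gives $\Psi'(s)=-2\E[(X-s)_+]\le-\Psi(s)/\beta$. Together with Cauchy--Schwarz it also gives $\Psi(s)\le4\beta^2\,\P(X>s)$. The theorem is trivial for $a<3\beta$. For $a\ge3\beta$, Markov's inequality and these two facts yield
\[
\P\Big(X>t+a-\frac\beta2\Big)\le\frac{\Psi(t+a-5\beta/2)}{4\beta^2}\le e^{3-a/\beta}\,\frac{\Psi(t+\beta/2)}{4\beta^2}\le e^{3-a/\beta}\,\P\Big(X>t+\frac\beta2\Big).
\]
By \eqref{eq:close}, $X$ is within $\beta/2$ of the corresponding error, and the theorem follows.
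\end{proof}

\begin{rem}\label{rem:uncond}
Taking $t=0$ in \eqref{eq:condG0} and applying Hoeffding's inequality to $\gsamp$ recovers \eqref{eq:logfree}: with probability at least $1-\delta$,
\[
G\le6\gamma\Big(3+\log\frac2\delta\Big)+L\sqrt{\frac{\log(2/\delta)}{2n}} .
\]
Since $\int_0^\infty\min\{1,e^{3-a/\beta}\}\,da=4\beta$, \eqref{eq:condG} also gives $\E[(|G|-t)_+]\le4\beta(t)\,\P(|G|>t)$. Integrating against $p(p+1)t^{p-1}dt$ compares consecutive moments of the same algorithm:
\[
\E|G|^{p+1}\le4(p+1)\Big(2\gamma+\frac L{\sqrt n}\Big)\E|G|^p\qquad\text{for all }p>0 .
\]
\end{rem}

We now state Theorem~\ref{thm:informal} precisely. For $h,b>0$, let $\Mcal_n(h,b)$ be the set of laws of random variables $X\in[-b,b]$ such that both $q(t)=\P(X>t)$ and $q(t)=\P(-X>t)$ satisfy
\begin{equation}\label{eq:class}
q(t+h)\le\tfrac12\,q(t)^{1+1/n}\qquad\text{for all }t\ge0 .
\end{equation}
This set increases with $h$ and with $b$.

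\begin{thm}[characterization]\label{thm:char}
Let $n\ge1$, $\gamma,L>0$ and $b=\min\{L,n\gamma\}$.
\begin{enumerate}
\item[(a)] For every $\gamma$-stable algorithm with loss in $[0,L]$ and every $P$, the law of $\gstab$ belongs to $\Mcal_n(28\gamma,2b)$, and the law of $G$ belongs to $\Mcal_n(10\gamma+5L/\sqrt n,L)$.
\item[(b)] For every $\mu\in\Mcal_n(\gamma/112,b/112)$ there are a distribution $P$, a loss with values in $[0,L]$, and a deterministic, permutation-invariant, $\gamma$-stable algorithm such that $\rpop(\Acal_S)$ is constant, $G=\gstab$, and the law of $G$ is exactly $\mu$.
\end{enumerate}
In particular, if $L\le\gamma\sqrt n$, the set of all possible laws of $G$ contains $\Mcal_n(\gamma/112,L/112)$ and is contained in $\Mcal_n(15\gamma,L)$.
\end{thm}

\begin{proof}[Proof of (a)]
The variable $\gstab$ is the generalization error of the function $\ell_S-\bar\ell$, which is $\gamma$-stable and bounded in absolute value by $b$. So $|\gstab|\le2b$, and $\gstab$ has differences at most $2\gamma+2b/n\le4\gamma$. For either tail $q$ of $\gstab$, Theorem~\ref{thm:cond} with $a=24\gamma$ and Lemma~\ref{lem:lw} give
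\[
q(t+28\gamma)\le e^{-1}q(t+4\gamma)\le\tfrac12q(t)^{1+1/n}.
\]
Similarly, $|G|\le L$ and $G$ has differences at most $2\gamma+L/n$. The same argument with $a=4\beta(0)$ proves the second assertion.
\end{proof}

\begin{proof}[Proof of (b)]
Each example will carry many random signs. The algorithm takes a majority vote in each coordinate and predicts along the coordinate with the largest majority. When that coordinate leads all others by a margin $M$, any training gain up to order $\gamma M$ can be obtained stably. We use independent randomness in the sample to select a level $K$ with $|K|\le M$ and a prescribed law. A correction of order $\gamma$ on the training points then makes the law exact.

Let $X\sim\mu$, and set
\[
h=\frac\gamma{112},\qquad b_0=\frac b{112}\le nh,\qquad\eta=8h,\qquad J=\Big\lfloor\frac n8\Big\rfloor,\qquad T=\Big\lfloor\frac{2n}3\Big\rfloor .
\]
Let $F(s)=2B(s,\frac12)$ and $d=\lceil1/(2F(T+1))\rceil$. We take $\Xcal=\{-1,1\}^d\times[0,1]^2$, $\Ycal=[-L/2,L/2]$ and $\ell(\hat y,y)=|\hat y-y|$. Under $P$, the instance $x=(\xi,u,v)$ is uniform on $\Xcal$ and the label equals $L/2$. The algorithm ignores the labels. We write $x_i=(\xi_i,u_i,v_i)$.

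\proofpart{Part 1: the margin of the vote}

For $\alpha\in\{1,\dots,d\}$, let $N_\alpha$ be the number of occurrences of the more frequent sign among $\xi_1(\alpha),\dots,\xi_n(\alpha)$. These variables are independent, and $\P(N_\alpha\ge s)=F(s)$ for integers $s>n/2$. Define
\[
M_\alpha=\Big(N_\alpha-\max\big(\{T\}\cup\{N_{\alpha'}:\alpha'\ne\alpha\}\big)\Big)_+,\qquad M=\max_\alpha M_\alpha .
\]
At most one $M_\alpha$ is positive. Each $M_\alpha$, and hence $M$, has differences at most $2$. We claim that $\pi_j=\P(M\ge j)$ satisfies
\begin{equation}\label{eq:pi}
\pi_1\ge\tfrac14,\qquad\pi_{j+1}\ge\tfrac1{10}\pi_j\quad(1\le j<J).
\end{equation}
Let $N^*=\max\{T,N_2,\dots,N_d\}$, so that $\pi_j=d\,\E[F(N^*+j)]$ for $j\ge1$. A union bound gives $\P(N^*=T)\ge1-(d-1)F(T+1)\ge\frac12$. Thus $\pi_j\ge\frac d2F(T+j)$, and in particular $\pi_1\ge\frac14$. Put $s_0=\lfloor4n/5\rfloor\ge T+J$. For every integer $s>n/2$ we have $F(s)\le8F(s+1)+F(s_0)$, by Lemma~\ref{lem:bin} if $s<s_0$ and by monotonicity otherwise. Hence, for $1\le j<J$,
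\[
\pi_j\le8\pi_{j+1}+dF(s_0)\le8\pi_{j+1}+dF(T+j+1)\le10\pi_{j+1}.
\]

\proofpart{Part 2: select a level with a prescribed law}

For $j\ge0$ let $q_j^\pm=\P(\pm X>j\eta)$. Eight applications of \eqref{eq:class} give $q_{j+1}^\pm\le2^{-8}(q_j^\pm)^{1+2/n}$. Also $q_j^\pm=0$ for $j>J$, since then $j\eta>nh\ge b_0$. For $1\le j\le J$ put $r_j^\pm=q_j^\pm/\pi_j\ge q_j^\pm$. By \eqref{eq:pi},
\begin{equation}\label{eq:r}
r_1^\pm\le\tfrac14,\qquad r_{j+1}^\pm\le\tfrac{10}{256}\,r_j^\pm(q_j^\pm)^{2/n}\le\tfrac1{16}(r_j^\pm)^{1+2/n}\quad(1\le j<J).
\end{equation}
Let $T_0=\lfloor n/2\rfloor$. For each sign we choose $\frac12\ge\varepsilon_1^\pm\ge\dots\ge\varepsilon_J^\pm\ge0$ such that
\[
B(T_0+j,\varepsilon_j^\pm)=r_j^\pm .
\]
The first choice is possible by continuity, as $B(T_0+1,0)=0$ and $B(T_0+1,\frac12)\ge\frac14$. Given $\varepsilon_j^\pm$ with $j<J$, Lemma~\ref{lem:bin} and \eqref{eq:r} show that $B(T_0+j+1,\varepsilon_j^\pm)\ge r_{j+1}^\pm$, so a suitable $\varepsilon_{j+1}^\pm\in[0,\varepsilon_j^\pm]$ exists. If $J=0$ there is nothing to choose.

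Consider the events
\[
A_j^+=\big\{\#\{i:u_i<\varepsilon_j^+\}\ge T_0+j\big\},\qquad A_j^-=\big\{\#\{i:1-u_i<\varepsilon_j^-\}\ge T_0+j\big\},
\]
and let $\Lambda^\pm$ be the number of $j\in\{1,\dots,J\}$ for which $A_j^\pm$ occurs. A sample in $A_{j+1}^\pm$ lies in $A_j^\pm$, and still does after one example is changed. So $\P(\Lambda^\pm\ge j)=r_j^\pm$, and $\Lambda^\pm$ has differences at most $1$. The events $A_1^+$ and $A_1^-$ are disjoint, because they place a strict majority of the $u_i$ on opposite sides of $\frac12$.

Let $K$ be the median of the three numbers $-M$, $\Lambda^+-\Lambda^-$ and $M$. Then $K$ has differences at most $2$, and $|K|\le\min\{M,J\}$. Since $M$ is independent of $(\Lambda^+,\Lambda^-)$,
\[
\P(\pm K\ge j)=\pi_jr_j^\pm=q_j^\pm\qquad(1\le j\le J).
\]
Thus $K$ has the law of $\kappa(X)$, where $\kappa(t)=\sign(t)\cdot\#\{j\ge1:j\eta<|t|\}$. Note that $\eta\kappa(t)$ lies between $0$ and $t$ and is within $\eta$ of $t$. Moreover, $\eta|K|\le b_0$ for every sample: if $j\le J$ and $j\eta>b_0$, then $q_j^\pm=0$, so $\varepsilon_j^\pm=0$ and $A_j^\pm$ is empty.

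The fractional part $V$ of $v_1+\dots+v_n$ is uniform on $[0,1)$ and independent of $K$. For each integer $k$ with $\P(\kappa(X)=k)>0$, choose a measurable map $Q_k$ from $[0,1)$ to $\{t\in[-b_0,b_0]:\kappa(t)=k\}$ that carries the uniform law to the law of $X$ given $\kappa(X)=k$. For all other $k$ let $Q_k\equiv\eta k$. Then $\Xi=Q_K(V)$ has law $\mu$, and
\begin{equation}\label{eq:Xi}
|\Xi-\eta K|\le\min\{\eta,b_0\}\qquad\text{for every sample.}
\end{equation}

\proofpart{Part 3: define the algorithm and compute its error}

When $M\ge1$, let $\alpha^*$ be the coordinate with $M_{\alpha^*}=M$, and define
\[
\phi_S(x)=\sign\Big(\sum_{i=1}^n\xi_i(\alpha^*)\Big)\,\xi(\alpha^*),\qquad\rho=\frac1n\sum_{i=1}^n\phi_S(x_i)=\frac{2N_{\alpha^*}-n}n>\frac13 .
\]
The algorithm outputs
\begin{equation}\label{eq:alg}
\Acal_S(x)=\frac{\eta K}\rho\,\phi_S(x)+(\Xi-\eta K)\,\mathbf 1\big[x\in\{x_1,\dots,x_n\}\big].
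\end{equation}
When $M=0$ we have $K=0$, and the first term is read as zero. The algorithm is deterministic and permutation-invariant. Its predictions lie in $\Ycal$, because $|\Acal_S|\le4b_0\le L/2$.

Under $P$ the loss equals $L/2-\Acal_S(x)$. Both terms of \eqref{eq:alg} integrate to zero over a fresh $x$, while their training averages are $\eta K$ and $\Xi-\eta K$. Hence
\[
\rpop(\Acal_S)=\frac L2,\qquad\remp(\Acal_S)=\frac L2-\Xi,\qquad G=\Xi\sim\mu .
\]
Now fix $x$ and average over $S$. The second term of \eqref{eq:alg} vanishes almost surely. The first changes sign when every $\xi_i$ is replaced by $-\xi_i$, an operation that preserves the law of $S$. So $\bar\ell(x,L/2)=L/2$ for all $x$, which gives $\gsamp=0$ and $G=\gstab$.

\proofpart{Part 4: verify stability}

Let $S$ and $\tilde S$ differ in one example, and mark quantities computed from $\tilde S$ with a tilde. By \eqref{eq:Xi}, the second term of \eqref{eq:alg} changes by at most $2\eta$ at every $x$.

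If $M\le2$ and $\tilde M\le2$, the first term has absolute value at most $6\eta$ for both samples, so it changes by at most $12\eta$. Otherwise we may assume $M\ge3$. Then $\tilde M_{\alpha^*}\ge1$, and the majority sign of $S$ in coordinate $\alpha^*$ occurs at least $T+2>n/2$ times in $\tilde S$. Thus $\phi_{\tilde S}=\phi_S$ and $|\rho-\tilde\rho|\le2/n$, and
\[
\Big|\frac K\rho-\frac{\tilde K}{\tilde\rho}\Big|\le\frac{|K-\tilde K|}\rho+\frac{|\tilde K|\,|\rho-\tilde\rho|}{\rho\tilde\rho}\le6+\frac n8\cdot\frac{18}n<12 .
\]
In both cases $\sup_x|\Acal_S(x)-\Acal_{\tilde S}(x)|\le14\eta=\gamma$. The loss is $1$-Lipschitz in the prediction for every label, so the algorithm is $\gamma$-stable.
\end{proof}

As $n\to\infty$, the range and the exponent drop out. What remains is an exact criterion for the shape of a limit law, with no restriction on the relation between $\gamma$ and $L$.

\begin{cor}[limit laws]\label{cor:limit}
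For a real random variable $X$, the following are equivalent.
\begin{enumerate}
\item[(i)] There are $C>0$ and, for each $n$, a learning problem with loss in $[0,L_n]$ and a $\gamma_n$-stable algorithm with error $G_n$, such that $CG_n/(\gamma_n+L_n/\sqrt n)$ converges to $X$ in distribution.
\item[(ii)] There is $h>0$ such that both tails of $X$ satisfy $q(t+h)\le\frac12q(t)$ for all $t\ge0$.
\end{enumerate}
\end{cor}
\begin{proof}
Assume (i), and let $q_n$ be the tail of the normalized error that corresponds to the tail $q$ of $X$. Theorem~\ref{thm:char}(a) gives $q_n(t+10C)\le\frac12q_n(t)$ for $t\ge0$. By the portmanteau theorem,
\[
q(t+10C+1)\le\liminf_nq_n(t+10C+1)\le\tfrac12\limsup_nq_n(t+1)\le\tfrac12q(t).
\]

Assume (ii), and let $X_R$ be $X$ clipped to $[-R,R]$. Each tail $q$ of $X_R$ satisfies $q(t+2h)\le\frac14q(t)$ for $t\ge0$. Let $t_0=\sup\{t\in\mathbb R:q(t)>0\}$, which is finite. Whenever $q(t+2h)>0$ we have $q(t)\ge q(t_0-2h)>0$. So for all large $n$, $q(t)^{1/n}\ge\frac12$ at every such $t$, and the law of $X_R$ belongs to $\Mcal_n(2h,R)$. Take $\gamma_n=224h$ and $L_n=\gamma_n\sqrt n$. If $R_n\to\infty$ slowly enough, Theorem~\ref{thm:char}(b) realizes the law of $X_{R_n}$ as that of $G_n$ for all large $n$. This gives (i) with $C=448h$.
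\end{proof}

For example, Gaussian, Poisson, exponential and Gumbel laws all occur as limits, as does every bounded law. An unbounded law supported on the perfect squares never occurs, however quickly its tail decays.

\section{Conclusion}

Up to universal constants, we have determined the possible laws of the generalization error of a $\gamma$-stable algorithm when $L\le\gamma\sqrt n$, and the possible laws of its stability error for all parameters. Apart from the range, the only restriction is the recursion $q(t+\gamma)\le\frac12q(t)^{1+1/n}$. Three questions remain open. Our constants are not sharp. When $L\gg\gamma\sqrt n$ we do not describe the joint law of the sampling and stability errors. Finally, our construction uses exponentially many coordinates, and we do not know which laws can be realized in polynomial time.

\end{document}
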